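\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\eps}{\epsilon}

\title{Strong NP-Hardness and Approximation Schemes for Static\\
Distributionally Robust Markov Decision Processes\\ with Deterministic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markovian policy optimization in finite-horizon static distributionally robust Markov decision processes with nonnegative costs and a fixed number $K$ of deterministic transition kernels. Li proved weak NP-hardness for $K=2$. We show that over randomized policies the problem is strongly NP-hard, already for two kernels, two actions and costs in $\{0,1\}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it also has no efficient polynomial-time approximation scheme. No constant approximation gap can be NP-hard unless $\mathrm{P}=\mathrm{NP}$, because we give a polynomial-time approximation scheme. Over non-randomized policies there is a fully polynomial scheme, so randomization makes the problem harder. Our scheme uses a structural result that holds for arbitrary kernels: if the total cost lies in $[0,1]$, some $\eps$-optimal Markovian policy randomizes at only $O(K^4\eps^{-6})$ states, regardless of the horizon and the number of states.
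\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) with $T$ stages, disjoint finite state spaces $\cS_1,\dots,\cS_T$, and an initial state $s_1\in\cS_1$. Each state $s$ has a finite nonempty set of actions, and action $a$ incurs a rational cost $c(s,a)\ge 0$. The transition kernel is only known to belong to $\{P_{(1)},\dots,P_{(K)}\}$. For a policy $\pi$, write
\begin{align}
Z=\sum_{t=1}^T c(S_t,A_t),\qquad V^\pi_k=\EE^{\pi,P_{(k)}}[Z],\qquad V^\pi_r=\max_{1\le k\le K}V^\pi_k .
\end{align}
In the static distributionally robust formulation \cite{iyengar,nilim,wiesemann}, nature fixes the kernel before the process starts. The decision maker then faces
\begin{align}\label{problem}
\min_{\pi\in\Pi}V^\pi_r ,
\end{align}
where $\Pi$ is either the class $\Pi_\MR$ of randomized Markovian policies or its subclass $\Pi_\MD$ of non-randomized ones. We denote the two optimal values by $V^*_\MR$ and $V^*_\MD$.

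Li \cite{li} showed that \eqref{problem} is NP-hard for both classes when $K=2$. The kernels in both of Li's reductions are \emph{deterministic}, meaning that every transition probability is $0$ or $1$. Once nature has chosen, the policy is therefore the only source of randomness. Both reductions start from set partition, so they give only weak NP-hardness. This leaves open whether such instances become easy when the costs are small integers, or when a small error is tolerated.

The other hardness results known to us do not answer this question. Raskin and Sankur \cite{raskin} prove NP-hardness for two environments, but use random transitions. The NP-hardness results of \cite{letallec,steimle} and the inapproximability result of Kitamura et al.\ \cite{kitamura} let the number of kernels grow with the input. So does the recent $\exists\mathbb{R}$-hardness result of Bovy et al.\ \cite{bovy} for deterministic kernels.

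We determine which kinds of approximation scheme exist for a fixed number of deterministic kernels. The answer depends on the policy class.
\begin{center}
\begin{tabular}{l|l|l}
 & Lower bound (two deterministic kernels) & Upper bound (fixed number of them)\\ \hline
$\Pi_\MD$ & weakly NP-hard \cite{li} & pseudo-polynomial algorithm and FPTAS\\
$\Pi_\MR$ & strongly NP-hard; no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$ & PTAS
\end{tabular}
\end{center}
The upper bound in the first row follows from standard techniques. Our contribution is the second row. For the lower bound, we construct instances whose optimal value is an explicit increasing or decreasing function of the independence number of a graph (Theorems \ref{thm:value} and \ref{thm:hard}). For the upper bound, we show that a near-optimal policy needs only a bounded amount of randomization (Theorems \ref{thm:sparse} and \ref{thm:ptas}). When the total cost lies in $[0,1]$, our algorithm attains additive error $\eps$ with a running-time exponent $O_K(\eps^{-6})$. Under the Exponential Time Hypothesis (ETH), this exponent cannot be reduced to $O(\eps^{-\gamma})$ for any $\gamma<1/2$. The restriction to deterministic kernels is necessary: unless $\mathrm{P}=\mathrm{NP}$, a single random transition rules out any approximation scheme (Proposition \ref{prop:random}).

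\paragraph{Notations.}
Instances are listed explicitly and $N$ is the input length. In particular, $N$ bounds $T$, $K$ and the number of state-action pairs. An instance is \emph{normalized} if $Z\le1$ almost surely under every policy and every $P_{(k)}$. The accuracy $\eps$ is the reciprocal of a positive integer. A PTAS returns a policy whose robust value is within a factor $1+\eps$ of the optimum, in time polynomial in $N$ for each fixed $\eps$. It is an EPTAS if its running time is $f(\eps)N^{O(1)}$ for a computable $f$, and an FPTAS if its running time is $(N/\eps)^{O(1)}$. We measure the randomization of a policy by
\[
\rho(\pi)=\sum_s\big(|\mathrm{supp}\,\pi(\cdot|s)|-1\big),
\]
so that $\pi$ randomizes at no more than $\rho(\pi)$ states. We write $\alpha(G)$ for the independence number of a graph $G$, and $\|\cdot\|$ for the Euclidean norm.

\section{Computational Hardness}\label{sec:hard}

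For real $\alpha\ge1$, let $\xi_\alpha$ be the solution in $(0,1)$ of
\begin{align}\label{xi}
\xi=(1-\xi/\alpha)^\alpha .
\end{align}
The solution exists and is unique, since the difference of the two sides is strictly increasing on $[0,1]$ and changes sign. For example, $\xi_1=1/2$ and $\xi_2=4-2\sqrt3$. We first check that these numbers are well separated.

\begin{lemma}\label{lem:gap}
For $1\le\alpha<\beta$, we have $\frac12\le\xi_\alpha<\frac35$ and $\xi_\beta-\xi_\alpha\ge\frac1{40}\big(\frac1\alpha-\frac1\beta\big)$.
\end{lemma}

\begin{proof}
The first claim follows from $1-\xi\le(1-\xi/\alpha)^\alpha\le e^{-\xi}$ and $e^{-3/5}<3/5$. With $u=1/\alpha$, equation \eqref{xi} reads $h(\xi,u)=0$, where
\[
h(\xi,u)=\log\xi-u^{-1}\log(1-u\xi)=\log\xi+\sum_{j\ge1}u^{j-1}\xi^j/j .
\]
For $\xi\in[\frac12,\frac35]$ and $u\in(0,1]$, we have $\partial_uh\ge\xi^2/2\ge\frac18$ and $0<\partial_\xi h=\frac1\xi+\frac1{1-u\xi}<5$. Implicit differentiation gives $d\xi/du\le-\frac1{40}$.
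\end{proof}

Our reduction takes the form of an exact formula, in the spirit of the Motzkin--Straus identity \cite{motzkin}. The policy chooses probabilities $x_1,\dots,x_q$. One kernel favors a large $\sum_ix_i$, and the other favors a large $\prod_i(1-x_i)$. The best compromise spreads the probability evenly over as many indices as possible. A second part of the instance penalizes the policy unless the indices in use correspond to an independent set.

\begin{theorem}[Optimal value and independence number]\label{thm:value}
Let $G$ be a graph whose vertex set is partitioned into nonempty cliques $U_1,\dots,U_q$. One can construct in polynomial time an instance with two deterministic kernels, costs in $\{0,1\}$ and $Z\le q+2$, for which
\[
V^*_\MR=q-\xi_{\alpha(G)} .
\]
If each $U_i$ is a single vertex, then every state has at most two actions.
\end{theorem}

\begin{proof}
\emph{Construction.} Fix an order of the edges of $G$. The \emph{main states} are, in order:
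\begin{itemize}
\item the forks $F_1,\dots,F_q$, with actions \textsf{stay} and \textsf{leave}, where $s_1=F_1$;
\item the states $C_1,\dots,C_q$, where the actions at $C_i$ are the vertices in $U_i$;
\item for each edge $e=\{u,v\}$ in turn, an edge state $E_e$ with actions $u$ and $v$, followed by two gates $H_{e,u}$ and $H_{e,v}$ with actions $1$ and $2$;
\item a final state $\bot$, with one action and no cost.
\end{itemize}
The gates of a vertex $v$ are the states $H_{e,v}$ with $e\ni v$. Each move leads to a later main state and carries an integer charge, as given in the table. If the required ``first'' or ``next'' state does not exist, the move leads to $\bot$.
\begin{center}
\begin{tabular}{ll|ll|ll}
State & Action & Successor under $P_{(1)}$ & Charge & Successor under $P_{(2)}$ & Charge\\ \hline
$F_i$, $i<q$ & \textsf{stay} & $F_{i+1}$ & $0$ & $F_{i+1}$ & $1$\\
 & \textsf{leave} & $C_i$ & $q$ & $F_{i+1}$ & $0$\\
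$F_q$ & \textsf{stay} & $\bot$ & $q-1$ & first edge state & $1$\\
 & \textsf{leave} & $C_q$ & $q$ & first edge state & $0$\\
$C_i$ & $v$ & first gate of $v$ & $0$ & first gate of $v$ & $0$\\
$E_e$ & $v$ & $H_{e,v}$ & $0$ & $H_{e,v}$ & $0$\\
$H_{e,v}$ & $1$ & next gate of $v$ & $0$ & $\bot$ & $2$\\
 & $2$ & $\bot$ & $2$ & next edge state & $0$
\end{tabular}
\end{center}
We call the charge $2$ at a gate the \emph{penalty}. A trajectory pays it at most once, so its total charge is at most $q+2$.

To obtain an instance of \eqref{problem}, put the $j$-th main state at stage $1+(j-1)(q+2)$. Replace each move of each kernel by its own path of single-action states through the intermediate stages. Such a path has at least $q+1$ states. Give cost $1$ to as many of them as the charge of the move, and give cost $0$ to all other states. The two kernels agree along these paths. The result has polynomial size, its costs do not depend on the kernel, and its policies make choices only at main states.

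\emph{Values.} Fix $\pi\in\Pi_\MR$ and put
\[
x_i=\pi(\textsf{leave}|F_i),\qquad X=\sum_ix_i,\qquad p=\prod_i(1-x_i).
\]
Let $f_i$ be the probability of paying the penalty under $P_{(1)}$ when starting from $C_i$. Let $f_0$ be the probability of paying it under $P_{(2)}$ when starting from the first edge state, with $f_0=0$ if there are no edges. Then
\begin{align}\label{values}
V^\pi_1=q-p+2\sum_{i=1}^q f_i\,x_i\prod_{j<i}(1-x_j),\qquad V^\pi_2=q-X+2f_0 .
\end{align}
Write $\alpha=\alpha(G)$ and $\xi=\xi_\alpha$.

\emph{Upper bound.} A maximum independent set $I$ meets exactly $\alpha$ of the cliques. For each of these cliques, set $x_i=\xi/\alpha$ and choose the vertex of $I$ at $C_i$. Set all other $x_i$ to zero. At $E_e$, choose an endpoint outside $I$. At $H_{e,v}$, choose action $1$ if and only if $v\in I$. No penalty is ever paid, and $X=p=\xi$ by \eqref{xi}. Hence both values equal $q-\xi$.

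\emph{Lower bound.} We claim that every policy has the following property:
\begin{align}\label{claim}
\text{if } f_0\le\tfrac12,\text{ there is } J\subseteq\{1,\dots,q\}\text{ with }|J|\le\alpha\text{ and } f_i\ge\tfrac12\text{ for all } i\notin J .
\end{align}
Let $I$ be the set of vertices $v$ such that $\pi(1|H)>\frac12$ at every gate $H$ of $v$. Suppose both endpoints of an edge $e$ lie in $I$. Under $P_{(2)}$, the process either pays the penalty before $E_e$, or reaches $E_e$ and then pays it with probability above $\frac12$. This contradicts $f_0\le\frac12$, so $I$ is independent. Take $J=\{i:U_i\cap I\ne\emptyset\}$. If $i\notin J$, every vertex in $U_i$ has a gate at which action $2$ has probability at least $\frac12$. Thus $f_i\ge\frac12$, which proves \eqref{claim}.

Now suppose that $V^\pi_r<q-\xi$. By \eqref{values}, we have $p>\xi\ge\frac12$ and $X>\xi+2f_0$. Since $p\le e^{-X}$, it follows that $X<1$ and hence $f_0<\frac14$. Take $J$ from \eqref{claim} and let $Y=\sum_{i\notin J}x_i<1$. Then \eqref{values} gives $V^\pi_1\ge q-p+pY$, so
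\begin{align}\label{contra}
p(1-Y)>\xi .
\end{align}
On the other hand,
\begin{align*}
p\overset{(a)}{\le}\Big(1-\frac{X-Y}{\alpha}\Big)^\alpha e^{-Y}
\overset{(b)}{\le}\Big(1-\frac{\xi-Y}{\alpha}\Big)^\alpha e^{-Y}
\overset{(c)}{=}\xi\Big(1+\frac{Y}{\alpha-\xi}\Big)^\alpha e^{-Y}
\overset{(d)}{\le}\xi e^{Y}.
\end{align*}
In $(a)$ we apply the AM--GM inequality to the factors indexed by $J$, padded with ones to $\alpha$ factors, and we use $1-x_i\le e^{-x_i}$ for the others. Step $(b)$ uses $X>\xi$, and $(c)$ uses \eqref{xi}. Step $(d)$ uses $\xi\le\alpha/2$, which holds because $\xi_1=\frac12$ and $\xi_\alpha<1$. Since $e^Y(1-Y)\le1$, we obtain $p(1-Y)\le\xi$, contradicting \eqref{contra}.
\end{proof}

To derive lower bounds on running time, we use two known results about graphs partitioned into $q$ cliques.
\begin{enumerate}
\item[(F1)] Deciding whether $\alpha(G)=q$ is $\mathrm{W}[1]$-hard with parameter $q$. Under ETH, it cannot be done in time $f(q)|G|^{o(q)}$ for any computable $f$ \cite{chen,cygan}.
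\item[(F2)] A 3-SAT formula with $n$ clauses can be mapped in polynomial time to such a graph with $q\le n(\log n)^{O(1)}$ and $O(q)$ vertices. The graph has $\alpha(G)=q$ if the formula is satisfiable, and $\alpha(G)\le q/2$ otherwise.
\end{enumerate}
Fact (F2) is Dinur's PCP theorem with quasi-linear size \cite{dinur}, followed by the reduction of \cite{fglss}. That reduction creates one clique per constraint and one vertex per satisfying local assignment, and it joins inconsistent assignments.

\begin{theorem}[Strong NP-hardness for $\Pi_\MR$]\label{thm:hard}
Let $\Pi=\Pi_\MR$. Problem \eqref{problem} is strongly NP-hard, even with two deterministic kernels, at most two actions per state, and costs in $\{0,1\}$.

Moreover, consider algorithms that are given $\eps$ and a normalized instance with two deterministic kernels, and return $\pi$ with $V^\pi_r\le V^*_\MR+\eps$. No such algorithm has running time
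\begin{enumerate}
\item[(i)] $(N/\eps)^{O(1)}$, unless $\mathrm{P}=\mathrm{NP}$;
\item[(ii)] $f(\eps)N^{O(1)}$ with $f$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$;
\item[(iii)] $f(\eps)N^{o(\eps^{-1/3})}$ with $f$ computable, or $(N/\eps)^{O(\eps^{-\gamma})}$ with $\gamma<\frac12$, unless ETH fails.
\end{enumerate}
The same conclusions hold for algorithms with approximation factor $1+\eps$.
\end{theorem}

\begin{proof}
Take any graph with $q$ vertices, partitioned into singletons, and an integer $2\le j\le q$. By Lemma \ref{lem:gap}, the numbers $\xi_1<\dots<\xi_q$ are at least $1/(40q^2)$ apart. Bisection in \eqref{xi} therefore finds, in polynomial time, a multiple $\theta$ of $1/(100q^2)$ with $\xi_{j-1}<\theta<\xi_j$. By Theorem \ref{thm:value}, $\alpha(G)\ge j$ if and only if $V^*_\MR\le q-\theta$. All numerators and denominators are polynomially bounded, which proves strong NP-hardness.

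For the remaining claims, normalize the instance of Theorem \ref{thm:value} by dividing its costs by $q+2$. The robust value of a given policy can be computed in polynomial time. Hence a policy with additive error $\eps=1/(100q^2(q+2))$ reveals $\alpha(G)$. This proves (i). Together with (F1), it also proves (ii) and the first part of (iii).

For the graphs in (F2), Lemma \ref{lem:gap} separates the two cases by at least $1/(40q)$ before normalization. So $\eps=1/(100q(q+2))$ suffices to distinguish them. A running time of $(N/\eps)^{O(\eps^{-\gamma})}$ then becomes $2^{O(q^{2\gamma}\log q)}$, which is $2^{o(n)}$ for $\gamma<\frac12$. This contradicts ETH by the sparsification lemma \cite{ipz}.

Finally, $V^*_\MR\le1$ in a normalized instance, so a factor $1+\eps$ implies additive error at most $\eps$.
\end{proof}

\begin{remark}
Le Tallec \cite{letallec} proposed a two-model reduction from Path with Forbidden Pairs. Li \cite{li} objects that its kernel must remember which pairs have been visited. The gates above enforce pairwise exclusions without such memory: the choices are stored in the policy, and $P_{(2)}$ inspects them one edge at a time. This relies on many branches having positive probability under $P_{(1)}$ at once, and thus on randomization. By \eqref{values}, every non-randomized policy has robust value at least $q$, whatever the graph.
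\end{remark}

If a kernel is allowed to create these branches itself, the forks are unnecessary and a constant gap appears.

\begin{proposition}[One random transition]\label{prop:random}
Consider normalized instances with two kernels that are deterministic except for the first transition of $P_{(1)}$. For either policy class, it is NP-hard to distinguish optimal value $0$ from optimal value at least $\frac14$.
\end{proposition}

\begin{proof}
Apply the construction of Theorem \ref{thm:value} to a graph from (F2), but replace the forks by a single initial state. From it, $P_{(1)}$ moves towards a uniformly random $C_i$, and $P_{(2)}$ moves towards the first edge state, both with charge $0$. After halving the costs, the instance is normalized, with $V^\pi_1=\frac1q\sum_{i=1}^qf_i$ and $V^\pi_2=f_0$. If $\alpha(G)=q$, the non-randomized choices used in the upper bound of Theorem \ref{thm:value} give value $0$. If $\alpha(G)\le q/2$, then \eqref{claim} shows that every policy has $V^\pi_2>\frac12$ or $V^\pi_1\ge\frac14$.
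\end{proof}

\section{Approximation Schemes}\label{sec:approx}

The gap in Theorem \ref{thm:value} shrinks as the optimal policy randomizes at more states. We now show that this is unavoidable. With a single kernel and finitely many constraints, linear programming bounds the amount of randomization needed by the number of constraints \cite{ross}. With two kernels there is no such bound for exact optimality, as Theorem \ref{thm:sparse} will show. There is, however, a bound that depends only on $K$ and the accuracy.

We begin with an estimate for one arbitrary kernel and one policy $\pi$. Let $d(s)$ be the probability of visiting $s$. Let $V(s)$ and $Q(s,a)$ be the expected costs-to-go, including the current cost, and define
\[
b(s)=\sum_a\pi(a|s)\,|Q(s,a)-V(s)| .
\]
The proof below adapts the pairwise-distance potential that Braverman, Rao, Raz and Yehudayoff \cite{brry} introduced for regular branching programs. The exponent $3/2$ corresponds to the $n^{-1/3}$ threshold that Braverman, Garg and Zamir \cite{bgz} found in the coin problem.

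\begin{lemma}\label{lem:grad}
For any kernel, any nonnegative costs and any $\pi\in\Pi_\MR$,
\[
\sum_s\big(d(s)b(s)\big)^{3/2}\le\big(\EE[Z^2]\big)^{3/4}.
\]
\end{lemma}

\begin{proof}
Reveal $S_1,A_1,S_2,A_2,\dots$ one at a time. Revealing $A_t$ changes the conditional expectation of $Z$ by $Q(S_t,A_t)-V(S_t)$. Jensen's inequality and the orthogonality of martingale increments give
\begin{align}\label{est1}
\sum_sd(s)b(s)^2\le\sum_{t=1}^T\EE\big[(Q(S_t,A_t)-V(S_t))^2\big]\le\mathrm{Var}(Z).
\end{align}
Next, let $(S'_t,A'_t)_{t=1}^T$ be an independent copy of the trajectory, and set
\[
\Phi_t=\EE|V(S_t)-V(S'_t)|,\qquad \Psi_t=\EE|Q(S_t,A_t)-Q(S'_t,A'_t)| ,
\]
with $\Phi_{T+1}=0$. Note that $\Phi_1=0$ as well. Condition on $(S_t,S'_t)=(s,s')$. By Jensen's inequality, the conditional mean of $|Q(S_t,A_t)-Q(S'_t,A'_t)|$ is at least $|V(s)-V(s')|$. When $s=s'$, averaging only over $A'_t$ shows that it is at least $b(s)$. This gives the first inequality in
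\[
\Phi_t+\sum_{s\in\cS_t}d(s)^2b(s)\le\Psi_t\le2\,\EE[c(S_t,A_t)]+\Phi_{t+1}.
\]
The second follows from the Bellman equation for $Q$, Jensen's inequality and $c\ge0$. Summing over $t$ yields
\begin{align}\label{est2}
\sum_sd(s)^2b(s)\le2\,\EE[Z].
\end{align}
Since $(db)^{3/2}=(db^2)^{1/2}(d^2b)^{1/2}$, the Cauchy--Schwarz inequality with \eqref{est1} and \eqref{est2} bounds the required sum by $(2\mu\sigma^2)^{1/2}$. Here $\mu$ and $\sigma$ are the mean and standard deviation of $Z$. Finally, $2\mu\sigma\le\EE[Z^2]$ and $\sigma\le\EE[Z^2]^{1/2}$.
\end{proof}

Consequently, a policy with much randomization contains a random choice that has little effect under every kernel. We remove such choices one at a time, by a martingale similar to dependent rounding \cite{gandhi}. We use $\mathbf{E}$ for expectation over the rounding. For later use, the next lemma lets each kernel have its own cost function.

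\begin{lemma}\label{lem:round}
Take $K$ arbitrary kernels $P_{(k)}$ with nonnegative cost functions, total costs $Z_k$ and values $V^\pi_k$. For $\pi\in\Pi_\MR$, put $M(\pi)=\sum_k\EE^{\pi,P_{(k)}}[Z_k^2]$. For every $\pi\in\Pi_\MR$ and integer $m\ge1$, there is a random policy $\hat\pi\in\Pi_\MR$ with $\rho(\hat\pi)\le m$ such that:
\begin{enumerate}
\item[(a)] $\mathbf{E}\big[\EE^{\hat\pi,P}[\varphi]\big]=\EE^{\pi,P}[\varphi]$ for every kernel $P$ and every function $\varphi$ of the trajectory;
\item[(b)] with probability at least $\frac34$, we have $\max_k|V^{\hat\pi}_k-V^\pi_k|\le32\,K^{1/6}M(\pi)^{1/2}m^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $\pi^0=\pi$, and suppose that $\rho(\pi^j)=\ell>m$. At each state, group the actions in the support of $\pi^j$ into disjoint pairs, leaving out at most one action. This produces at least $\ell/2$ pairs in total. For a pair $e=(s,a,a')$, define $\theta_e$ and $g_e\in\mathbb{R}^K$ by
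\[
\theta_e=\min\{\pi^j(a|s),\pi^j(a'|s)\},\qquad g_{e,k}=d_k(s)\,\theta_e\big(Q_k(s,a)-Q_k(s,a')\big),
\]
where $d_k$, $Q_k$ and $b_k$ refer to $\pi^j$ in the $k$-th model. Neither $d_k(s)$ nor $Q_k(s,\cdot)$ depends on $\pi^j(\cdot|s)$. Hence moving probability $\theta_e$ from $a'$ to $a$ changes the vector of values by exactly $g_e$, and the opposite move changes it by $-g_e$.

By the triangle inequality, the sum of $|g_{e,k}|$ over the pairs at $s$ is at most $d_k(s)b_k(s)$. Lemma \ref{lem:grad} and H\"older's inequality then give
\[
\sum_e\|g_e\|^{3/2}\le\sum_k\sum_e|g_{e,k}|^{3/2}\le\sum_k\big(\EE^{\pi^j,P_{(k)}}[Z_k^2]\big)^{3/4}\le K^{1/4}M(\pi^j)^{3/4}.
\]
So some pair $e$ satisfies
\begin{align}\label{step}
\|g_e\|^2\le(2/\ell)^{4/3}K^{1/3}M(\pi^j).
\end{align}
Obtain $\pi^{j+1}$ by making one of the two moves for this pair, each with probability $\frac12$. Stop as soon as $\rho(\pi^j)\le m$, and call the final policy $\hat\pi$.

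Neither move enlarges a support, and at least one of them shrinks it. The process therefore stops almost surely, and for each $\ell$ the expected number of steps taken while $\rho=\ell$ is at most $2$. A trajectory visits each state at most once, so its probability is affine in the action distribution at any one state. Thus $\EE^{\pi^j,P}[\varphi]$ is a bounded martingale, and (a) follows.

In particular, $M(\pi^j)$ is a nonnegative martingale. It ever exceeds $8M(\pi)$ with probability at most $\frac18$. Let $\tau$ be the first step at which this happens or the process stops. By orthogonality of increments and \eqref{step},
\[
\mathbf{E}\sum_k\big(V^{\pi^\tau}_k-V^\pi_k\big)^2\le\sum_{\ell>m}2\,(2/\ell)^{4/3}K^{1/3}\cdot8M(\pi)\le128\,K^{1/3}M(\pi)\,m^{-1/3},
\]
where we used $\sum_{\ell>m}\ell^{-4/3}\le3m^{-1/3}$. By Markov's inequality, the sum of squares exceeds eight times this bound with probability at most $\frac18$. Outside the two exceptional events, $\pi^\tau=\hat\pi$ and the inequality in (b) holds.
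\end{proof}

\begin{theorem}[Bounded randomization]\label{thm:sparse}
Consider a normalized instance with $K$ arbitrary kernels. For every $\pi\in\Pi_\MR$ there is $\hat\pi\in\Pi_\MR$ with
\[
\rho(\hat\pi)\le2^{30}K^4\eps^{-6}\qquad\text{and}\qquad\max_k|V^{\hat\pi}_k-V^\pi_k|\le\eps .
\]
Conversely, for every integer $m\ge1$ there is a normalized instance with two deterministic kernels in which $\rho(\pi)\le m$ implies $V^\pi_r\ge V^*_\MR+1/(160m(m+1))$.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{lem:round}(b) with $M(\pi)\le K$. For the second, apply Theorem \ref{thm:value} to the edgeless graph with $q=2m$ vertices, so that $V^*_\MR=q-\xi_{2m}$. Suppose $\rho(\pi)\le m$ and $V^\pi_r<q-\xi_m$. By \eqref{values}, both $p$ and $X$ exceed $\xi_m$. In particular no $x_i$ equals $1$, so at most $m$ of the $x_i$ are positive. The AM--GM inequality gives $p\le(1-X/m)^m<\xi_m$, a contradiction. The loss is therefore at least $\xi_{2m}-\xi_m\ge1/(80m)$, and it remains to divide the costs by $2m+2$.
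\end{proof}

Let $\Pi_{m,n}$ be the set of policies $\pi\in\Pi_\MR$ with $\rho(\pi)\le m$ whose probabilities are all multiples of $1/n$. The next two lemmas show that restricting to such a grid loses little, and that the grid can be searched efficiently when the kernels are deterministic. In both, $\delta$ is the reciprocal of a positive integer.

\begin{lemma}\label{lem:grid}
Let $\rho(\pi)\le m$ with $m\ge1$, and let $n=2m(m+1)/\delta$. There is $\pi'\in\Pi_{m,n}$ such that $\EE^{\pi',P}[\varphi]\le(1+\delta)\,\EE^{\pi,P}[\varphi]$ for every kernel $P$ and every function $\varphi\ge0$ of the trajectory.
\end{lemma}

\begin{proof}
Consider a state $s$ whose support has $m_s+1$ actions. Round all probabilities except a largest one down to multiples of $1/n$, and give the remainder to that largest one. The largest probability was at least $1/(m+1)$, so it grows by a factor of at most $1+m_s(m+1)/n$. Since $\sum_sm_s\le m$, the probability of any trajectory grows by a factor of at most $e^{m(m+1)/n}=e^{\delta/2}\le1+\delta$.
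\end{proof}

The next proof tracks several paths at once, as in the algorithm of \cite{fortune} for disjoint paths in acyclic graphs. It then applies the standard scaling method for min-max shortest paths \cite{aissi}.

\begin{lemma}\label{lem:dp}
Suppose all $K$ kernels are deterministic, and let $m\ge0$ and $n\ge1$. In time $(Nn/\delta)^{O(K(m+1))}$ one can find a policy whose robust value is at most $(1+\delta)\min_{\pi\in\Pi_{m,n}}V^\pi_r$.
\end{lemma}

\begin{proof}
Enumerate the set $R$ of states at which the policy randomizes, together with its distributions on $R$. These involve at most $2m$ state-action pairs, so there are at most $(Nn+1)^{2m}$ possibilities. Fix one of them. It remains to choose one action at each state outside $R$.

We first count the laws of $S_t$ that can result under a given kernel. The \emph{sources} are $s_1$ and the pairs $(s,a)$ with $\pi(a|s)>0$ and $s\in R$ at a stage before $t$. From $s_1$, and from the successor of each such pair, follow the chosen actions until the path is at a state in $R\cup\cS_t$. Each path is unique because the kernel is deterministic. The endpoints of these at most $2m+1$ paths determine the law of $S_t$, by propagating probability through $R$ in stage order. Hence there are at most $N^{2m+1}$ possible laws. Each has at most $2m+1$ atoms, whose masses are multiples of $n^{-m}$.

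Now generate a layered graph forward in time. Its nodes at level $t\le T$ are the attainable $K$-tuples of laws of $S_t$, and level $T+1$ is a single sink. An outgoing arc specifies one action at each state outside $R$ that has positive probability under some kernel. The weight of the arc is the $K$-vector of expected costs at stage $t$. This graph has size $N^{O(K(m+1))}$. Its paths from the first node to the sink correspond to the ways of completing the policy, up to choices at unvisited states. The total weight of such a path is $(V^\pi_1,\dots,V^\pi_K)$.

Try each coordinate $W$ of each arc weight as the largest one occurring on an optimal path, and delete the arcs that have a larger coordinate. If $W=0$, any remaining path is optimal. Otherwise round all weights up to multiples of $\delta W/T$. There are at most $(T(T/\delta+1)+1)^K$ rounded weight sums, so dynamic programming finds a path that minimizes the largest rounded coordinate. For the correct guess, rounding loses at most $\delta W$, and $W$ is at most the optimal value. Evaluate all policies found in this way and return the best.
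\end{proof}

\begin{theorem}[Approximation schemes]\label{thm:ptas}
Consider finite-horizon instances with $K$ deterministic kernels and nonnegative costs.
\begin{enumerate}
\item[(i)] A policy $\pi\in\Pi_\MD$ with $V^\pi_r\le(1+\eps)V^*_\MD$ can be found in time $(N/\eps)^{O(K)}$. If the costs are integers bounded by $C\ge1$, an optimal one can be found in time $(NC)^{O(K)}$.
\item[(ii)] For normalized instances, a policy $\pi\in\Pi_\MR$ with $V^\pi_r\le V^*_\MR+\eps$ can be found in time $(N/\eps)^{O(K^5\eps^{-6})}$.
\item[(iii)] Without any bound on the costs, a policy $\pi\in\Pi_\MR$ with $V^\pi_r\le(1+\eps)V^*_\MR$ can be found in time $N^{\kappa(K,\eps)}$, for a computable function $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:dp} with $m=0$, $n=1$ and $\delta=\eps$. For integer costs, every non-randomized policy has an integer value of at most $TC$, so $\delta=1/(TC+1)$ gives an exact optimum.

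(ii) Apply Theorem \ref{thm:sparse} to an optimal policy, followed by Lemmas \ref{lem:grid} and \ref{lem:dp}, each with accuracy $\eps/4$. All values are at most $1$, so each step loses at most $\eps/4$. Here $m=O(K^4\eps^{-6})$, and $n$ is polynomial in $K/\eps$.

(iii) The new difficulty is that rare trajectories may be very expensive. We split the cost into three ranges. Lemma \ref{lem:round} controls the low range, the middle range is chosen to be negligible, and the high range disappears altogether.

Put $\delta=\eps/8$ and $L_0=1$. For $0\le i<4K/\delta$, define
\[
m_i=2^{33}K^4L_i^3\delta^{-6},\qquad n_i=2m_i(m_i+1)/\delta,\qquad L_{i+1}=16K\,n_i^{m_i}.
\]
These integers depend only on $K$ and $\eps$, and $L_i$ is increasing. The algorithm applies Lemma \ref{lem:dp} to each $\Pi_{m_i,n_i}$ and returns the best policy. Since $(1+\delta)^2(1+2\delta)\le1+\eps$, it suffices to find $i$ and $\pi'\in\Pi_{m_i,n_i}$ with
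\begin{align}\label{goal}
V^{\pi'}_r\le(1+\delta)(1+2\delta)V^*_\MR .
\end{align}

Let $\pi^*\in\Pi_\MR$ be optimal. If $V^*_\MR=0$, any non-randomized policy that uses only actions in the support of $\pi^*$ also has value $0$. Otherwise, scale the costs for the analysis so that $V^*_\MR=1$.

Let $Q^*_k$ be the cost-to-go of $\pi^*$ under $P_{(k)}$. For $L>0$, let $\tau_k^L$ be the first stage $t$ with $Q^*_k(S_t,A_t)>L$, or $T+1$ if there is none. Define
\[
B_k^L=\{\tau_k^L\le T\},\qquad Z_k^L=\sum_{t<\tau_k^L}c(S_t,A_t).
\]
Then $Z_k^L$ is nondecreasing in $L$, and it equals $Z$ outside $B_k^L$. Under $(\pi^*,P_{(k)})$ we have
\begin{align}\label{trunc}
\mathbb{P}(B_k^L)\le1/L,\qquad\EE\big[(Z_k^L)^2\big]\le2L .
\end{align}
The first bound holds because $\EE[Z]\le1$ and the expected cost from stage $\tau_k^L$ onward exceeds $L$ on $B_k^L$. For the second, write $c_t=c(S_t,A_t)$ and note that
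\[
(Z_k^L)^2\le2\sum_t\mathbf{1}\{t<\tau_k^L\}\,c_t\sum_{u\ge t}c_u .
\]
Given the history up to $(S_t,A_t)$, the inner sum has mean $Q^*_k(S_t,A_t)$, which is at most $L$ when $t<\tau_k^L$. Taking expectations gives the bound $2L\,\EE[Z_k^L]\le2L$.

The nonnegative quantities $\sum_k\EE^{\pi^*,P_{(k)}}[Z_k^{L_{i+1}}-Z_k^{L_i}]$ sum over $i$ to at most $K$. One of them is therefore at most $\delta/4$. Fix such an $i$, and write $m=m_i$, $n=n_i$, $L=L_i$ and $L'=L_{i+1}$.

Under every policy, $Z_k^L$ has the law of the total cost in a modified MDP. In this MDP, every pair with $Q^*_k>L$ has cost zero and leads to a cost-free path of new single-action states. Apply Lemma \ref{lem:round} to $\pi^*$ and these $K$ modified models, for which $M(\pi^*)\le2KL$ by \eqref{trunc}. Each of the following then holds with probability at least $\frac34$:
\begin{align*}
\max_k\EE^{\hat\pi,P_{(k)}}[Z_k^L]\le1+\delta,\qquad
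\sum_k\EE^{\hat\pi,P_{(k)}}[Z_k^{L'}-Z_k^L]\le\delta,\qquad
\sum_k\mathbb{P}^{\hat\pi,P_{(k)}}(B_k^{L'})\le\frac{4K}{L'}=\frac{n^{-m}}{4}.
\end{align*}
The first follows from part (b) of the lemma and the choice of $m$. The other two follow from Markov's inequality and part (a), applied to the original kernels. Fix an outcome $\hat\pi$ that satisfies all three, and let $\pi'\in\Pi_{m,n}$ be the policy given by Lemma \ref{lem:grid}.

Under $(\pi',P_{(k)})$, the event $B_k^{L'}$ has probability at most $n^{-m}/2$. But $P_{(k)}$ is deterministic, so every trajectory of positive probability has probability at least $n^{-m}$. Hence $B_k^{L'}$ has probability zero, and
\[
V^{\pi'}_k=\EE^{\pi',P_{(k)}}[Z_k^{L'}]\le(1+\delta)\,\EE^{\hat\pi,P_{(k)}}[Z_k^{L'}]\le(1+\delta)(1+2\delta)
\]
for every $k$. This proves \eqref{goal}.
\end{proof}

\section{Concluding Remarks}

For a fixed number $K\ge2$ of deterministic kernels and nonnegative costs, the weak NP-hardness in \cite{li} is best possible for $\Pi_\MD$, unless $\mathrm{P}=\mathrm{NP}$. For $\Pi_\MR$ it improves to strong NP-hardness. The problem then has a PTAS but, unless $\mathrm{FPT}=\mathrm{W}[1]$, no EPTAS.

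We have not determined the precise dependence on $\eps$. In normalized instances, the worst-case amount of randomization needed for additive error $\eps$ lies between $\Omega(\eps^{-1/2})$ and $O_K(\eps^{-6})$. Under ETH, the bounds on the running-time exponent leave essentially the same gap. For relative error with unbounded costs, our exponent $\kappa(K,\eps)$ is a tower of exponentials of height $O(K/\eps)$, and we do not know whether it can be made polynomial in $1/\eps$. Finally, the upper bounds use the fact that a trajectory visits each state at most once. They make no claim about stationary policies in infinite-horizon models with cycles.

\end{document}
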